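# Leveling Without Separators: Min-Cost Flow with Real Costs and Integer Capacities in $O(m^{1+\varepsilon}\log U)$ Expected Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The grid-leveling problem of Cornelsen, Karrenbauer and Li leads to min-cost flow instances with small capacities and arbitrary costs. They used separators to solve such instances in $O(n^{3/2})$ time on apex graphs whose planar part has bounded degrees and capacities. We show that no structure of the graph is needed, and that the exponent can be brought arbitrarily close to 1. For every fixed $\varepsilon>0$, we give a Las Vegas algorithm with expected running time $O(m^{1+\varepsilon}\log U)$ for networks with $m$ edges, real costs, and integer demands and finite capacities bounded by $U$. Arithmetic is counted at unit cost, and the costs are only added, subtracted and compared. In particular, the assignment problem with real costs can be solved in $O(m^{1+\varepsilon})$ expected time.

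## 1 Introduction

Suppose that the average brightness of every block of a DCT-coded image has been lost. One can estimate it by shifting the blocks until the total jump across their boundaries is as small as possible. Cornelsen, Karrenbauer and Li [6] call this the *grid-leveling problem*. Its dual is a min-cost flow problem in which every finite capacity is 1, so that all the data sits in the costs.

Their algorithm has a running time that is independent of the costs. It relies on a hierarchy of small cuts, and they ask whether these cuts really have to be computed. We consider the broader question behind this one: if the capacities are small and the costs are arbitrary, how fast can a min-cost flow be found, and does the structure of the graph matter? The assignment problem is the best-known special case.

**1.1 Related Work.** The main theorem of [6] gives $O(c_{\max}\sqrt{\Delta}\,n^{3/2})$ time for apex graphs whose planar part has $O(n)$ edges, degrees at most $\Delta$ and capacities at most $c_{\max}$. Separators also give $O(n^{3/2}\log n)$ for weighted matching in planar graphs [15]. For general graphs, the classical bounds that do not depend on the costs are:

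- $O(mn+n^2\log n)$ for assignment [12];
- $O(m\log U\,(m+n\log n))$ for min-cost flow by capacity scaling [9, 12];
- $O(m\log n\,(m+n\log n))$ for min-cost flow with arbitrary capacities [17].

All of them are at least quadratic on sparse graphs.

Much faster algorithms exist for integer costs of size at most $C$. They take $\tilde O((nm)^{2/3}\log C)$ time on planar graphs with unit capacities [14]. With polynomially bounded data, they take nearly linear time on planar graphs [8] and $m^{1+o(1)}$ time on all graphs [5, 4]. These bounds grow with $\log C$.

For real data, Dadush, Orlin, Sidford and Végh [7] obtained faster maximum flow algorithms on structured networks. Fineman [11] broke the $O(mn)$ bound for shortest paths with real lengths, and his bound has since been improved.

We build on several earlier ideas. Fixing edges by means of rounded costs is due to Tardos [20]. Charging the work at one scale to the few numbers that matter at that scale follows [17, 7]. Our two dynamic data structures, and the idea of improving a dual solution by shifting cuts, are due to van den Brand *et al.* [3]. Rebuilding a hierarchy of ever smaller graphs is familiar from [5]. The random trees of Sect. 3.1 come from the work of Räcke [18], Andersen and Feige [1], and Mądry [16].

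**1.2 Our contribution.** We count arithmetic operations and comparisons at unit cost, and we assume that there are no isolated nodes.

**Theorem 1.1.** *Fix $\varepsilon>0$. Consider a min-cost flow instance that has an optimum solution and has $m$ edges, real costs, integer demands, and capacities that are integer or infinite. Let $U\ge2$ bound the absolute values of the demands and of the finite capacities. A Las Vegas algorithm computes an integral min-cost flow and optimal node potentials in expected time $O(m^{1+\varepsilon}\log U)$. It applies only additions, subtractions and comparisons to the costs.*

**Corollary 1.1.** *For every fixed $\varepsilon>0$, the following problems can be solved in expected time $O(m^{1+\varepsilon})$:*

1. *the assignment problem with real costs on a bipartite graph with $m$ edges;*
2. *the leveling problem of [6] with $m$ pairs of neighboring pixels, for any neighborhood graph and any range of pixel values.*

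The first item is the case of unit capacities and demands. The second follows from [6, Lemma 4.1], whose proof does not use the grid. To our knowledge, no bound of the form $O(m^{2-\delta})$ has been published for assignment with real costs on sparse graphs. The theorem also covers shortest paths with real lengths, for which we claim no priority.

The algorithm never maintains a flow. It maintains one dual vector through all scales of the costs, and it measures progress by a potential that never exceeds $O(m\log m)$. Two new ingredients make this efficient. First, a sparse cost vector can be added to the dual vector in time that is paid for by its support and by the gain in potential. Second, the real costs can be presented as a sequence of vectors of small total support. Both ingredients work by approximately solving leveling problems on small graphs.

Sect. 2 states the core problem and the results that we cite. Sect. 3 transforms sparse leveling problems to small graphs. Sect. 4 contains the flow algorithm, and Sect. 5 discusses its limits.

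## 2 The Core Problem

In the *core problem*, we are given a connected directed multigraph $G=(V,E)$ with $n$ nodes and $m$ edges, costs $c\in\mathbb R^E$, and integer bounds $-m\le l_e\le0\le u_e\le m$. We look for an integral circulation $x$ with $l\le x\le u$ that minimizes $\langle c,x\rangle$. Loops can be treated separately, and components can be joined by edges with $l_e=u_e=0$. For the analysis, we choose one integral optimum $x^*$.

The algorithm gradually *fixes* edges at one of their bounds. Edges with $l_e=u_e$ are fixed from the start. An edge that is not fixed is *live*.

For $y\in\mathbb R^V$ and $e=(v,v')$, let $\nabla y(e)=y(v')-y(v)$. We write $a\equiv a'$ if $a-a'$ agrees with some $\nabla y$ on the live edges. In that case, $a$ and $a'$ have the same inner product with every circulation on the live edges. Supports always refer to live edges. For weights $w$, we define
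$$\|a\|=\sum_{e\text{ live}}w_e|a_e|,\qquad N(a)=\min_{d\equiv a}\|d\|.$$
Thus $N(a)$ is the optimum of a weighted leveling problem without range constraints.

Let $\varphi_D(a)$ be the least $\tau\ge0$ such that some $d\equiv a$ has $|d_e|\le\tau$ on all but at most $D$ live edges. We put $\varphi=\varphi_0$. This is a seminorm, and it does not increase when edges are fixed.

We assume that $\varepsilon$ is a small constant and that $m$ is sufficiently large. We prove a bound of $m^{1+O(\varepsilon)}$ with an absolute constant in the exponent, and rescale $\varepsilon$ at the end. Other constants may depend on $\varepsilon$. Let $B$ be a power of two with $m^\varepsilon\le B<2m^\varepsilon$.

We use two deterministic data structures from [3], the dynamic tree cut sparsifier and the min-ratio cut structure. Both work on a connected graph with $O(m)$ edges whose weights $w$ change within $[m^{-O(1)},m^{O(1)}]$. Both are initialized in $m^{1+o(1)}$ time. Cuts are undirected, $\delta S$ is the set of edges with exactly one end in $S$, and $\alpha=m^{o(1)}$.

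**Fact 2.1** (cut tree [3]). *One can maintain a weighted tree $\mathcal T$ whose nodes include $V$, such that for all disjoint $A,A'\subseteq V$,*
$$\operatorname{mincut}_G(A,A')\le\operatorname{mincut}_{\mathcal T}(A,A')\le\alpha\operatorname{mincut}_G(A,A').$$
*A weight change takes $m^{o(1)}$ amortized time, including the resulting changes to $\mathcal T$.*

**Fact 2.2** (cut oracle [3]). *Let $0<\eta\le1$. One can maintain vectors $g,y\in\mathbb R^V$, where $g(V)=0$, under the following operations.*

- *An update changes one weight, or moves an amount from one entry of $g$ to another. Afterwards, the oracle holds an implicit set $S$. It returns $g(S)$ and a number $\operatorname{cap}(S)\ge w(\delta S)$ such that*
$$\frac{g(S)}{\operatorname{cap}(S)}\ge\frac1\alpha\max_{\emptyset\ne S'\subsetneq V}\frac{g(S')}{w(\delta S')}.$$
- *A shift by $s$, where $0<s\le1/\operatorname{cap}(S)$, adds $s\mathbf 1_S$ to $y$ and reports a list of edges. During any time span in which an edge $e$ keeps its weight and is not reported, $w_e\nabla y(e)$ changes by at most $\eta$.*
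- *A query returns $\nabla y(e)$ for a given edge $e$.*

*Each operation takes $m^{o(1)}/\eta$ amortized time, including the reports.*

Long sequences of updates are handled by restarting after every $m$ updates. On a restart, we keep $y$ and report all edges with the next shift.

We also use the following standard results.

- Dynamic trees [19] and dynamic connectivity [13] take polylogarithmic amortized time per operation.
- Integral feasible flows can be found in $m^{1+o(1)}\log U$ time [4].
- A spanning tree of polylogarithmic average stretch can be found in nearly linear time [10].
- A weighted graph with $n'$ nodes can be sparsified in nearly linear time by sampling and reweighting edges, so that every edge keeps its weight in expectation. With probability $1-m^{-C}$, for any chosen constant $C$, the sample has $O(n'\log m)$ edges and preserves all cuts within a factor of 2 [2].

## 3 Transformation to a Small Leveling Problem

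This section levels a vector with $k$ nonzero entries in time roughly proportional to $k$.

**3.1 Leveling Along a Random Tree.** For a spanning tree $T$ of a weighted graph, let $\operatorname{load}_T(f)$ be the weight of the fundamental cut of $f$ if $f\in T$, and 0 otherwise. The next lemma is Mądry's construction [16] in the form that we need.

**Lemma 3.1.** *Let $H$ be a connected multigraph with $O(m)$ edges and weights in $[m^{-O(1)},m^{O(1)}]$. In time $|E(H)|\,m^{O(\varepsilon)}$, one can sample a spanning tree $T$ with $\mathbb E[\operatorname{load}_T(f)]\le\lambda w_f$ for all edges $f$, where $\lambda=\log^{O(1)}m$.*

*Proof.* Let $H$ have $n'\ge2$ nodes. We reduce to a graph with at most $\max\{1,n'/\sqrt B\}$ nodes and lose a polylogarithmic factor. The recursion then has constant depth.

First we sparsify $H$. If the sample is disconnected, has too many edges, or has more than twice the total weight, we return an arbitrary spanning tree. A failure of the sparsification is so unlikely that it adds at most $w_f$ to the expected load of $f$. Otherwise, loads in $H$ are at most twice the loads in the sample. Since the sampling is unbiased, it suffices to treat the sample. Let it have $s=O(n'\log m)$ edges, where $s\ge2$ without loss of generality, and put $j=\lceil s/B\rceil$.

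Start with multipliers $\mu_f=1$. In round $i$, compute a low-stretch tree $T_i$ for the lengths $\mu_f/w_f$, with edge $f$ repeated $\lceil s\mu_f/\sum\mu\rceil$ times. With $r_i(f)=\operatorname{load}_{T_i}(f)/w_f$, the stretch bound reads
$$\sum_f\mu_fr_i(f)\le\lambda_0\sum_f\mu_f,\qquad\lambda_0=\log^{O(1)}m.$$
Let $R_i$ consist of $j-1$ edges with the largest values of $r_i$, and let $\rho_i$ be the $j$-th largest value. Multiply each $\mu_f$ by $1+\min\{1,r_i(f)/\rho_i\}$. Stop when $\sum\mu\ge s^2$. Every round doubles at least $j$ multipliers, so there are $O(B\log s)$ rounds.

Let $\Lambda=\sum_i1/\rho_i$. At the end, $s^2\le\sum\mu\le se^{\lambda_0\Lambda}$. Hence
$$2^{\sum_i\min\{1,\,r_i(f)/\rho_i\}}\le\mu_f\le e^{2\lambda_0\Lambda}.$$
We choose round $i$ with probability $1/(\rho_i\Lambda)$. Then $\mathbb E[r_i(f)\mathbf 1_{f\notin R_i}]\le3\lambda_0$. If $j=1$, we return $T_i$.

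Otherwise, mark the ends of the edges in $R_i$ and the branching nodes of the subtree that they span. On each tree path between consecutive marked nodes, delete an edge of least load. This deletes all of $R_i$. It leaves a forest $F$ with at most $4(j-1)\le n'/\sqrt B$ components, each rooted at its only marked node. For $f\in F$, let $F_f$ be the set of nodes below $f$. The only edges of $T_i$ that leave $F_f$ are $f$ and possibly one deleted edge of no larger load. Thus $w(\delta F_f)\le2\operatorname{load}_{T_i}(f)$.

Contract $F$, sample a tree $T'$ recursively with factor $\lambda'$, and return $F\cup T'$. The edges of $T'$ keep their loads. The fundamental cut of $f\in F$ is covered by $\delta F_f$ and the fundamental cuts of the edges in $T'\cap\delta F_f$. Given $F$, its expected weight is therefore at most $(1+\lambda')w(\delta F_f)$. The resulting factor is $O(\lambda_0(1+\lambda'))$. ∎

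Given a vector $r$ on $H$, there is a unique vector $r^T=r+\nabla p$ that vanishes on $T$. For any $d=r+\nabla\pi$ and $e\notin T$, the entry $r^T_e$ is a signed sum of the entries of $d$ on the fundamental cycle of $e$. This has two consequences.

- **(T1)** $\mathbb E\sum_ew_e|r^T_e|\le(1+\lambda)\sum_ew_e|d_e|$.
- **(T2)** If $|d|\le\tau$ outside an edge set $Y$, then $|r^T|\le|V(H)|\,\tau$ outside a set of expected weight at most $(1+\lambda)w(Y)$.

We always take the best of $O(\log m)$ fresh trees. With probability $1-m^{-5}$, one of them comes within a factor of 2 of the relevant expectation bound. Until Theorem 4.1, we assume that this happens in every call.

**3.2 Compressing the Graph.** Let the live edges have weights in $[m^{-3},m]$. In the data structures, fixed edges get the negligible weight $\omega=m^{-70}$.

Let $X$ be a nonempty set of live edges, whose ends we call *terminals*. We temporarily lower the weights on $X$ to $\omega$ and call the resulting graph $G_X$. From its cut tree, we extract the subtree spanned by the terminals. We replace every maximal path through non-terminals of degree two by a single edge, whose weight is the least weight on the path.

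The resulting tree $T_X$ has at most $4|X|$ nodes, and it has the same minimum cuts between sets of terminals as the cut tree. It is obtained in $|X|m^{o(1)}$ amortized time from common-ancestor and path-minimum queries in dynamic trees. Let $H_X$ be $T_X$ together with the edges of $X$ at their true weights. A vector supported on $X$ is extended to $H_X$ by zeros.

**Lemma 3.2.** *Prescribe one side of every edge $f$ of $T_X$. With $O(|X|\log m)$ updates in total, a cut oracle can be made to hold, for each $f$ in turn, a set $S_f$ that contains exactly the terminals on the prescribed side and satisfies $w_{G_X}(\delta S_f)\le\operatorname{cap}(S_f)\le2\alpha w_f$.*

*Proof.* The oracle works on $G_X$ with two extra nodes. They are joined to all nodes of $V$ by edges of total weight at most $\omega$. The vector $g$ is $+1$ at one extra node and $-1$ at the other.

For a given $f$, we tie the terminals of each side to one of the extra nodes by raising the weights of the joining edges to $m^4$. The minimum cut between the extra nodes is then at most $w_f+\omega\le2w_f$. So the oracle's set separates the extra nodes and has $\operatorname{cap}\le2\alpha w_f$. Its $\operatorname{cap}$ is also less than $m^4$, so it cuts no tie. The sign of $g$ selects the side.

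To visit all edges $f$, we root $T_X$, decompose it into heavy paths, and traverse each path upwards. Every terminal changes sides $O(\log m)$ times. ∎

The weights are restored afterwards. With each oracle of this kind we keep a second copy, which replays the same operations with a delay. The difference between the two copies gives access to the latest batch of shifts.

**Lemma 3.3** (Level). *Let $r$ be supported on $X$, with $\|r\|_\infty\le m^{22}$. One can add a vector $q$ to the vector $y$ of an oracle, and compute a number $\mathrm{val}$, such that*
$$\|r+\nabla q\|\le\mathrm{val}\le m^{o(1)}N(r)+m^{-40}.$$
*The amortized time is $(1+|X|+\mathrm{val})\,m^{O(\varepsilon)}/\eta$. Until the next call on this oracle, entries of $\nabla q$ can be queried.*

*Proof.* For $X=\emptyset$, take $q=0$ and $\mathrm{val}=0$. Otherwise, compute $r+\nabla p$ on $H_X$ by (T1), and let $\mathrm{val}$ be $2\alpha$ times its weighted norm. For each edge $f$ of $T_X$, prescribe the side of the end with the larger value of $p$. Put
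$$q=\sum_f|\nabla p(f)|\,\mathbf 1_{S_f}.$$
Adding $q$ takes $O(|X|+\mathrm{val})$ shifts. On the terminals, $q$ equals $p$ up to a constant. Together with Lemma 3.2, this gives the first inequality.

For the second inequality, let $r+\nabla\pi$ attain $N(r)$. We may assume that this vector vanishes on a spanning forest of the live edges, so that $|\pi|\le m^{23}$. For every level $s$, take a minimum cut of $T_X$ between the terminals with $\pi>s$ and the other terminals. Integrating the indicators of the upper sides over $s$ gives a potential $p'$ that equals $\pi$ on the terminals, up to a constant.

By Fact 2.1, the norm of $\nabla p'$ on $T_X$ is at most $\alpha$ times the norm of $\nabla\pi$ on $G_X$. Hence $r+\nabla p'$ has norm at most $\alpha(N(r)+2m^{24}\omega)$ on $H_X$. Now apply (T1). ∎

**Lemma 3.4** (Thin). *Let $a$ be a real vector with $k$ nonzero entries, and let $D\ge1$. In amortized time $(k+D)m^{O(\varepsilon)}$, one can compute $a'$ and $\theta'$ with*
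$$|\operatorname{supp}a'|\le Dm^{o(1)},\qquad\varphi(a-a')\le\theta'\le m^4\varphi_D(a).$$
*The entries of $a$ are only added, subtracted and compared.*

*Proof.* We may assume $k\ge1$. We use separate data structures, in which all live edges have weight 1 and $\eta=1/2$. Let $X=\operatorname{supp}a$ and $\tau=\varphi_D(a)$. Choose $\pi$ with $|a+\nabla\pi|\le\tau$ on all live edges outside a set $Y_0$ of size at most $D$.

Consider the components formed by the live edges outside $X\cup Y_0$. On each of them, $\pi$ varies by at most $n\tau$. For each component, take a minimum cut of $T_X$ between its terminals and all other terminals. These cuts have total weight at most $\alpha(2D+2m\omega)$.

After their removal, each piece of $T_X$ has terminals from at most one component. We give each non-terminal the $\pi$-value of a terminal in its piece, or 0 if there is none. Then $|a+\nabla\pi|\le n\tau$ on $H_X$ outside a set of weight at most $4\alpha D$.

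By (T2), we find a potential $p$, a threshold $\sigma\le4mn\tau$, and a set $Y$ of weight at most $8(1+\lambda)\alpha D$, such that $|a+\nabla p|\le\sigma$ outside $Y$. The algorithm does not need to know $\tau$. It takes the least threshold that meets this weight bound among the sampled trees.

Define $q$ as in Lemma 3.3, but sum only over the tree edges in $Y$. We compute $\nabla q$ explicitly. On $X$, it is determined by the sides of the terminals. To find the other live edges of $\delta S_f$, we shift $S_f$ by a total of 1. Each of them is then reported, and the delayed copy reveals the value of $\nabla\mathbf 1_{S_f}$ on every reported edge.

Let $a'$ be $a+\nabla q$ with the entries on $X\setminus Y$ set to zero. Its support has size at most $2\alpha w(Y)$. Each discarded entry is at most $\theta':=(4m+1)\sigma$ in absolute value, because each omitted tree edge contributes at most $\sigma$. ∎

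## 4 Solving the Min-Cost Flow Problem

We use the parameters
$$\gamma=m^{-\varepsilon},\qquad\kappa=8\alpha\gamma,\qquad h=\lceil20/\varepsilon\rceil,\qquad\eta=\frac{\gamma}{6h+10}.$$

**4.1 Fixing Edges.** For a live edge $e$, let $\rho_e=(u_e-l_e)/2$, and define
$$W_e(s)=\frac1{1/\rho_e+|s|},\qquad\xi_e(s)=\begin{cases}l_e+W_e(s)&\text{if }s\ge0,\\u_e-W_e(s)&\text{if }s\le0.\end{cases}$$
We think of $\xi_e(s)$ as the flow suggested by the reduced cost $s$. We have $\xi_e'=-W_e^2$, and $W_e(s)$ is the distance from $\xi_e(s)$ to the nearer bound.

The algorithm keeps an implicit vector $z$ and an explicit approximation $\bar z$, both initially zero. They determine the weights $w_e=W_e(\bar z_e)$ and the flow estimates $\bar x_e=\xi_e(\bar z_e)$. On a fixed edge, $\bar x_e$ is the fixed value.

To *inspect* a live edge $e$, we compute $z_e$. If $w_e|z_e-\bar z_e|>\gamma/2$, we *refresh* $e$ by setting $\bar z_e=z_e$. If now $\bar z_e\ge m^2$, we fix $e$ at $l_e$. If $\bar z_e\le-m^2$, we fix it at $u_e$. All changes are passed to the data structures. Live weights thus stay in $[m^{-3},m]$.

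Lemma 4.3 will show that every live edge always satisfies
$$w_e|z_e-\bar z_e|\le\gamma.\tag{4.1}$$
By the definitions of $W_e$ and $\xi_e$, this implies
$$|z_e|\le2m^2,\qquad\frac{w_e}{1+\gamma}\le W_e(z_e)\le2w_e,\qquad|\xi_e(z_e)-\bar x_e|\le2\gamma w_e.\tag{4.2}$$

The analysis uses the potential $\Phi=\sum_e\Phi_e$. For a live edge,
$$\Phi_e=\int_0^{z_e}(\xi_e(s)-x^*_e)\,ds=\ln(1+\rho_e|z_e|)-|z_e|\,\sigma_e,\tag{4.3}$$
where $\sigma_e=x_e^*-l_e$ if $z_e\ge0$, and $\sigma_e=u_e-x^*_e$ otherwise. For a fixed edge, we put $\Phi_e=\Psi:=\ln(1+2m^3)$. Thus $\Phi\ge0$ initially, $\Phi_e\le\Psi$ always, and fixing an edge does not decrease $\Phi$. By (4.2), a step that adds a vector $d$ to $z$ raises $\Phi$ by at least
$$\sum_{e\text{ live}}(\bar x_e-x^*_e)d_e-2\gamma\|d\|.\tag{4.4}$$

An edge is fixed *correctly* if its value is $x^*_e$. Lemmas 4.1 and 4.4 assume that all fixings so far are correct, and Lemma 4.5 removes this assumption.

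The procedure Center has its own oracle, in which $g(v)$ is the net inflow of $\bar x$ at $v$. It repeats the following while $g(S)\ge4\gamma\operatorname{cap}(S)$:

1. Choose a power of two $s$ with $\eta/2<s\operatorname{cap}(S)\le\eta$.
2. Shift by $s$, which adds $s\nabla\mathbf 1_S$ to $z$.
3. Inspect the reported edges.

We call $s\operatorname{cap}(S)$ the *length* of the step.

**Lemma 4.1.** *Each step of* Center *raises $\Phi$ by at least $2\gamma$ times its length. When* Center *stops, there is a circulation $x$ that equals $x^*$ on the fixed edges and satisfies $|x_e-\bar x_e|\le\kappa w_e$ on the live edges.*

*Proof.* Since $x^*$ is a circulation that equals $\bar x$ on the fixed edges, the sum in (4.4) is $s\,g(S)$. This proves the first claim.

At termination, $|g(S')|\le4\alpha\gamma\,w(\delta S')$ for every $S'$. If $\delta S'$ has no live edge, then $g(S')$ is an integer of absolute value less than 1, so it is zero. Otherwise, the live edges carry at least half of the weight of $\delta S'$. By the max-flow min-cut theorem, the imbalance $g$ can be removed by a flow of absolute value at most $\kappa w_e$ on each live edge. ∎

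The circulation $x$ is never computed.

**4.2 A Divide and Conquer Approach.** We call a vector $a$ *admissible* if $\|a\|_\infty\le m^{16}$ and
$$\langle a,x-x^*\rangle\ge-1$$
for every feasible circulation $x$ that equals $x^*$ on the fixed edges. The procedure Add changes $z$ by a vector equivalent to $a$.

This has to be done in small steps, and we cannot afford to touch the whole support of $a$ in each of them. We therefore recurse on the parameter $t\in[0,1]$ that tells how much of $a$ has been added. With $L=\lceil18\log_2m\rceil$, the *root intervals* are
$$[0,2^{-L}],\quad[2^{-L},2^{-L+1}],\quad\dots,\quad[1/2,1].$$

```
Algorithm 1: Add(a)

for each root interval J, from left to right do
    Task(J, |J|·a, 0)

Task(I, d', b')
    Center
    if I is a root interval then X ← supp a
    else X ← the live edges that are heavy for the parent task
             or were refreshed since the parent's call of Level
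    (q, val) ← Level(X, d' restricted to X)
    d ← d' + ∇q;   b ← b' + val
    call an edge e heavy if w_e·|d_e| > 2η
    if b ≤ η then z ← z + d               (a leaf step of length b)
    inspect X and the edges reported during Level
    if b > η then
        for each of the B equal parts I' of I, from left to right do
            Task(I', d/B, b/B)
```

We say that a task $\nu$ is *created* when it calls Level. Its data are denoted by $I_\nu,X_\nu,q_\nu,d_\nu,b_\nu$. We have
$$d_\nu=|I_\nu|\,a+\sum_\mu\frac{|I_\nu|}{|I_\mu|}\nabla q_\mu,\tag{4.5}$$
where $\mu$ ranges over $\nu$ and its ancestors.

Each recursion depth has its own oracle for Level. The leaf steps of the current call have added $ta+\sum_\nu s_\nu\nabla q_\nu$ to $z$, where $s_\nu$ is the elapsed fraction of $I_\nu$. At each depth, at most one created task has $s_\nu\ne1$. We store the sum of the inputs of earlier calls explicitly. Hence an entry of $z$, or of $d_\nu$ for a running task, is available through a constant number of queries per depth.

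**Lemma 4.2.** *At the creation of a task $\nu$,*
$$\|d_\nu\|\le b_\nu\le m^{o(1)}|I_\nu|(N_\nu+1),$$
*where $N_\nu$ is the largest value of $N(a)$ at the creation of $\nu$ or of one of its ancestors. The recursion depth is at most $h$. Every heavy edge of $\nu$ lies in $X_\nu$ or is reported during its call of* Level.

*Proof.* We use induction on the depth $j\le h$. Edges outside $X_\nu$ have kept their weights since the parent was created. So the part of $d'$ outside $X_\nu$ has norm at most $b'$. For a root, this part is zero. Lemma 3.3 now gives $\|d_\nu\|\le b_\nu$.

Since $d'\equiv|I_\nu|a$, the input $r$ of Level satisfies $N(r)\le|I_\nu|N(a)+b'$. Moreover, $|I_\nu|\ge m^{-40}$. Thus, for some $\beta_0=m^{o(1)}$,
$$b_\nu\le(1+\beta_0)b'+\beta_0|I_\nu|(N(a)+1).$$
By induction, $b_\nu\le(1+\beta_0)^{j+1}|I_\nu|(N_\nu+1)$.

We always have $N(a)\le m^{18}$, so $b_\nu\le m^{19}|I_\nu|$. It follows that the live entries of $d_\nu$ are at most $m^{22}$ in absolute value, as the children's calls of Level require. It also follows that $b_\nu\le m^{19}B^{-h}\le\eta$ at depth $h$.

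Finally, an unreported edge outside $X_\nu$ has $w_e|d_\nu(e)|\le2\eta/B+\eta\le2\eta$. ∎

**Lemma 4.3.** *Inequality (4.1) holds throughout any sequence of calls of* Add.

*Proof.* Consider the time span from one inspection of a live edge $e$, or from the start, to its next inspection. At the beginning, $w_e|z_e-\bar z_e|\le\gamma/2$, and $w_e$ is constant during the span. We bound the change of $w_ez_e$.

The shift or task that causes the next inspection contributes at most $\eta$. In the remainder of the span, $e$ is not reported and belongs to no set $X$. So the steps of Center contribute at most $\eta$ in total.

Call a task *old* if it was created before the span, and *new* otherwise. Every leaf executed during the span is new. By (4.5), its vector consists of the terms $\nabla q_\mu$ of the new tasks $\mu$ on its root path, plus a proportional share of $d_\nu$, where $\nu$ is its lowest old ancestor. If there is no old ancestor, this last term is a multiple of $a$, and it vanishes at $e$.

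Such an old task $\nu$ has a new child whose set $X$ omits $e$. So $e$ is not heavy for $\nu$ and has not been refreshed since $\nu$ was created. Hence $w_e|d_\nu(e)|\le2\eta$. At most $h+1$ old tasks were still running, and they contribute at most $2(h+1)\eta$.

The new tasks of one depth contribute the sum of their terms $\nabla q(e)$, the last one with a factor in $[0,1]$. This is a convex combination of two changes of $\nabla y(e)$ in the oracle of that depth. By Fact 2.2, it contributes at most $\eta$.

The total is at most $(3h+5)\eta=\gamma/2$. ∎

By Lemma 4.2, many steps are needed only if $N(a)$ is large. The next lemma shows that this can happen only after the potential has gained correspondingly, up to an error with the small coefficient $\kappa$.

**Lemma 4.4.** *Let $a$ be admissible, and consider the creation of a task at parameter $t$. Let $\Gamma'$ be the increase of $\Phi$ since the call* Add$(a)$ *began, and let $M$ be the total length of the steps since then. Then*
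$$tN(a)\le2\Gamma'+8\kappa M+2.$$

*Proof.* Let $x$ be the circulation of Lemma 4.1. By linear programming duality, $N(a)=\langle a,f\rangle$ for a circulation $f$ on the live edges with $|f|\le w$. The circulation $x-f/2$ is feasible, because $w_e$ is the distance from $\bar x_e$ to the nearer bound. Admissibility gives
$$N(a)\le2\langle a,x-x^*\rangle+2.\tag{4.6}$$

Let $z^0$ be the value of $z$ at the beginning of the call. Since $z-z^0\equiv ta$,
$$t\langle a,x-x^*\rangle=\sum_{e\text{ live}}(z_e-z_e^0)(x_e-x_e^*)\le\Gamma'+\sum_{e\text{ live}}\int_{z^0_e}^{z_e}(x_e-\xi_e(s))\,ds.$$
Here we used (4.3) and the fact that fixed edges contribute nonnegatively to $\Gamma'$.

By Lemma 4.1 and (4.2), $|x_e-\xi_e(z_e)|\le2\kappa W_e(z_e)$. Since $\xi_e$ is decreasing, the integrand multiplied by the sign of $z_e-z_e^0$ is at most
$$2\kappa W_e(z_e)-|\xi_e(s)-\xi_e(z_e)|\le2\kappa W_e(z_e)-|W_e(s)-W_e(z_e)|\le2\kappa W_e(s).$$
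The steps of the call have moved $z_e$ across the whole range of integration, and $W_e\le2w_e$ held during each of them. So the sum of the integrals is at most $4\kappa M$. Combining this with (4.6) proves the lemma. ∎

**Lemma 4.5.** *In any sequence of $O(m)$ calls of* Add *with admissible inputs, all edges are fixed correctly. If the supports of the inputs have total size $k$, the total time is $(m+k)m^{O(\varepsilon)}$. After a call with input $a$, we have $\varphi(a)\le4m^2$.*

*Proof.* Consider an initial part of one call, and suppose that all fixings so far are correct. Let $\Gamma$ be the increase of $\Phi$ in this part. Let $M_c$ and $M_a$ be the total lengths of its centering steps and its leaf steps. Let $K$ be the maximum of 1 and of the values $tN(a)$ at the creations of its tasks.

At each creation within a root interval $J$, we have $|J|N(a)\le K$. For the first interval, this follows from $N(a)\le m^{18}$. For the others, it follows from $t\ge|J|$. There are $O(\log m)$ roots and $O(1)$ depths, so Lemma 4.2 yields
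$$M_a\le\sum_\nu b_\nu\le\beta K,\qquad\beta=m^{o(1)}.\tag{4.7}$$

No edge is refreshed between a leaf step and the preceding call of Center. By (4.4), Lemma 4.1 and admissibility, a leaf step changes $\Phi$ by at least
$$|I_\nu|\langle a,x-x^*\rangle-(\kappa+2\gamma)b_\nu\ge-|I_\nu|-2\kappa b_\nu.$$
So the leaf steps together lose at most $R:=2\kappa\beta K+1$. It follows that $2\gamma M_c\le\Gamma+R$, and that $\Gamma'\le\Gamma+R$ at every earlier moment of the call. Substituting into Lemma 4.4 gives
$$K\le(2+32\alpha)(\Gamma+R)+4R\le34\alpha\Gamma+38\alpha R.$$
Since $\alpha\kappa\beta=m^{-\varepsilon+o(1)}$, we have $76\alpha\kappa\beta\le1/2$. We can therefore move the term containing $K$ to the left, and obtain
$$K\le68\alpha(\Gamma+2),\qquad\Gamma\ge-2,\qquad M_c\le(\Gamma+2)/\gamma.\tag{4.8}$$

*Correctness.* Up to the first incorrect fixing, (4.8) shows that $\Phi\ge-O(m)$. Just before such a fixing, the edge in question would have $|z_e|\ge m^2$, and $\sigma_e\ge1$ because $x^*$ is integral. By (4.3), we would get $\Phi\le m\Psi-m^2$, a contradiction.

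*Running time.* The sum of $\Gamma+2$ over all calls is at most $m\Psi+O(m)$. By (4.7) and (4.8), the sum of all $b_\nu$ and the total length of all steps are both $m^{1+O(\varepsilon)}$. The same bound then holds for the following numbers:

- the centering steps, since each has length more than $\eta/2$;
- the refreshes, since an edge $e$ is refreshed only after $w_ez_e$ has moved by more than $\gamma/2$;
- the tasks, since a task has children only if $b_\nu>\eta$.

A task has at most $b_\nu/(2\eta)$ heavy edges, and each of them enters at most $B$ sets $X$ on this account. Each refresh accounts for at most $(h+1)B$ memberships in sets $X$. The roots contribute $O(k\log m)$. Hence $\sum_\nu|X_\nu|\le(m+k)m^{O(\varepsilon)}$. The time bound follows from Lemma 3.3 and Fact 2.2.

Finally, $a\equiv z-z^0$ at the end of a call, so (4.2) gives $\varphi(a)\le4m^2$. ∎

**4.3 Dealing with Real Costs.** Our goal is to reach $\varphi(c)=0$. One call of Add can reduce $\varphi(c)$ by a polynomial factor, but $\Omega(m)$ calls may be needed. We use Lemma 3.4 to keep most of their inputs sparse.

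We need one more simple operation. Given $a$, contract the components formed by the live edges outside $\operatorname{supp}a$. Then level $a$ along a spanning forest of the contracted graph. The result $\tilde a=\mathrm{Normalize}(a)$ is equivalent to $a$ and is supported within $\operatorname{supp}a$. Each of its nonzero entries is the signed sum of $a$ along a live cycle. Hence
$$\varphi(a)\le\|\tilde a\|_\infty\le n\,\varphi(a).$$
We find the components by temporarily deleting $\operatorname{supp}a$ from a dynamic connectivity structure. This takes $\tilde O(|\operatorname{supp}a|)$ amortized time.

Let $P=m^5$ and $Q=m^{16}$.

```
Algorithm 2: Flatten(a, θ)          (requires φ(c − a) ≤ θ)

k ← |supp a|;   D ← ⌊k/B⌋
repeat
    if D ≥ 1 then
        (a', θ') ← Thin(a, D)
        Flatten(a', θ + θ')
    ã ← Normalize(a);   A ← largest absolute entry of ã
    if A = 0 then return
    σ ← max{θ, A/Q}
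    round ã/(4m²σ) towards zero to a dyadic grid
        of mesh between 1/(8m²) and 1/(4m²)
    call Add on the rounded vector
until σ = θ
```

**Lemma 4.6.** *All inputs of* Add *are admissible. When* Flatten$(a,\theta)$ *returns, $\varphi(c)\le P\theta$. In every iteration except the last, more than $k/B$ edges are fixed, counting those fixed in recursive calls.*

*Proof.* The recursive call meets its requirement by Lemma 3.4, and its input has smaller support. We use induction on $k$.

Let $\hat a$ be the rounded vector. Then $\varphi(c/(4m^2\sigma)-\hat a)\le1/(2m^2)$. Every feasible $x$ satisfies $\sum_e|x_e-x^*_e|\le2m^2$ and $\langle c,x-x^*\rangle\ge0$. Together with $\|\hat a\|_\infty\le Q$, this shows that $\hat a$ is admissible. After the call of Add,
$$\varphi(c)\le4m^2\sigma(4m^2+1)\le P\sigma.\tag{4.9}$$
This proves the second claim if the loop ends with $\sigma=\theta$. If it ends with $A=0$, then $\varphi(c)\le\theta$.

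Now consider an iteration that is not the last, so that $\theta<A/Q$. Let $\tau$ be the value of $\varphi_D(a)$ at its beginning. When Normalize is called,
$$\varphi(a)\le2P(\theta+m^4\tau).$$
For $D=0$, this is trivial. For $D\ge1$, it follows from the guarantee $\varphi(c)\le P(\theta+\theta')$ of the recursive call.

Thus $A\le2nP(A/Q+m^4\tau)$, which gives $A\le4nPm^4\tau$. In particular, $\tau>0$. By (4.9), the iteration ends with
$$\varphi(a)\le(P+1)A/Q\le8nP^2m^4\tau/Q<\tau.$$
If at most $D$ edges had been fixed during the iteration, then $\varphi_D(a)$ would have been less than $\tau$ at its beginning. So at least $D+1>k/B$ edges were fixed. ∎

**Theorem 4.1.** *With probability at least $1-1/m$, the core problem is solved in time $m^{1+O(\varepsilon)}$. The costs are only added, subtracted and compared.*

*Proof.* We call Flatten$(c,0)$. Supports shrink by a factor of at least $\sqrt B$ per recursion level, so the depth is constant.

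The calls at one depth run at disjoint times, and so they fix at most $m$ edges together. By Lemma 4.6, the number of their iterations exceeds the number of these calls by at most $m$. Every iteration makes at most one recursive call. Hence Add is called $O(m)$ times. This count is valid for every initial part of the run, so Lemma 4.5 applies throughout.

Let $k_j$ be the total support size of the calls at depth $j$. By Lemma 4.6, the sum of $k$ over their iterations is at most $k_j+Bm$. Lemma 3.4 gives
$$k_0\le m,\qquad k_{j+1}\le\frac{m^{o(1)}}B(k_j+Bm).$$
Hence the inputs of Thin, Normalize and Add have total support $O(Bm)$, and the total time is $m^{1+O(\varepsilon)}$. A union bound over the calls of Level and Thin gives the success probability.

At the end, $\varphi(c)=0$ and all fixings are correct. So every feasible circulation with the fixed values has the same cost as $x^*$. We compute an integral one by a feasible-flow computation.

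The rounding in Algorithm 2 is done by binary search. It compares polynomially bounded integer multiples of $|\tilde a_e|$ and of $\theta$ or $A$, and these multiples are formed by repeated doubling. So no other operation on the costs is needed. ∎

**4.4 Dealing with Large Capacities.** It remains to compute potentials, to remove the error probability, and to reduce to the core problem. The last step is capacity scaling [9].

*Proof of Theorem 1.1.* We first show how to certify a flow. Add to its residual graph a source with an edge of cost 0 to every node. Give all edges capacity $n$, and ask for one unit of flow from the source to every node. After subtracting the obvious feasible flow, this is a core problem with $O(m)$ edges.

If the residual graph has no negative cycle, an optimum solution uses only edges on shortest paths, and its support reaches every node from the source. Traversing the support yields the distances. We check that they give every residual edge a nonnegative reduced cost. If they do, they are optimal potentials, and the flow is optimal.

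We cut off each run of Theorem 4.1 at its time bound, check the result for feasibility, and try to certify it. We repeat until this succeeds. This gives a Las Vegas algorithm for the core problem with the same expected time.

Now consider a general instance. Since it has an optimum, infinite capacities may be replaced by $(m+n)U$. We compute an integral feasible flow and subtract it. This leaves a circulation problem with bounds $l\le0\le u$. We solve it for the bounds $\lceil l/2^i\rceil$ and $\lfloor u/2^i\rfloor$, with $i$ decreasing from $O(\log(mU))$ to 0.

Let $x$ be optimal for scale $i+1$. Then $2x$ is optimal for the doubled bounds, and scale $i$ relaxes each of these bounds by at most 1. Let $x'$ be an integral optimum for scale $i$ that is closest to $2x$ in the $\ell_1$-norm. Decompose $x'-2x$ into unit cycles that agree with it in sign.

Each of these cycles has negative cost, since otherwise it could be removed from $x'$. By the optimality of $2x$, each of them therefore uses an edge on which $2x$ is at its doubled bound in the direction of the cycle. Such an edge lies on only one of the cycles. Hence $\|x'-2x\|_\infty\le m$, and scale $i$ reduces to a core problem.

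Finally, we compute potentials for the original instance as above. Rescaling $\varepsilon$ gives the expected time $O(m^{1+\varepsilon}\log U)$. ∎

## 5 Concluding Remarks

Theorem 1.1 shows that a running time independent of the costs requires neither planarity nor separators. The result is asymptotic, and we have not implemented the algorithm. It does not settle the narrower question in [6] of whether the plain successive shortest-path algorithm runs in $O(n^{3/2})$ time on grids.

Randomness enters only through Lemma 3.1, so deterministic versions of Lemmas 3.3 and 3.4 would make the whole algorithm deterministic. Integrality of the capacities is essential to our rule for fixing edges. Removing the factor $\log U$, and thereby allowing real capacities as well, is left open.
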